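\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\it Proof :~}}{\hfill$\diamondsuit$\medskip}
\setlist[enumerate]{leftmargin=.5in,label=(\alph*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}(\ell,g,\tau)}

\title{The worst case for the positive integral control of linear positive systems is the uniform cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral controllers in biology have to be tuned for networks whose species, wiring and rates are mostly unknown. We consider all stable, linear, internally positive single-input single-output systems with DC-gain $g$, mean delay at most $\tau$, and at most $\ell\ge2$ species on each simple path from the input to the output. The dimension and the graph are otherwise arbitrary. We prove that an integrator in series with first-order lags stabilizes this whole family if and only if it stabilizes one member, the cascade of $\ell$ identical stages with mean delay $\tau$. For a leaky integrator, the cascades with smaller mean delay have to be tested as well. This gives exact robust local stability conditions for the antithetic, exponential and logistic integral controllers. In particular, the antithetic controller with gain $k$ is locally exponentially stabilizing for the whole family and all coupling parameters if and only if $gk\tau\le c_\ell:=\ell\tan(\pi/2\ell)\sec^\ell(\pi/2\ell)$. The same constant governs global stability. For the logistic controller, local exponential stability over the family and over all feasible set-points implies global stability. For the antithetic controller, global stability holds when $gk\tau<c_\ell$ and the coupling parameter exceeds an explicit threshold. An example shows that, for an individual system, stability under strong binding does not imply stability under finite binding.
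\end{abstract}

\section{Introduction}

Integral control removes steady-state errors without requiring a model of the process, provided that the loop is stable. Stability does depend on the process, and this is a real difficulty in synthetic biology. A controller such as the antithetic one \cite{BGK} acts there on a network made of many parallel branches, bound forms and recycling loops, few of which have been identified.

Briat \cite{Briat} studied the antithetic, exponential and logistic integral controllers for positive systems and looked for stability conditions that are independent of as many parameters as possible. The conditions in that paper are local, and evaluating them requires the full transfer function. It is pointed out there that the stability proofs do not exploit the Metzler structure, and global stability and the extension to externally positive systems are raised as questions. The purpose of the present paper is to find exact conditions that are independent of the network itself.

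Sharp conditions are available at two extremes. Olsman et al.\ \cite{Olsman} computed the stability limit of the antithetic controller, under strong binding, for a cascade with equal degradation rates. At the other extreme, Krisztin \cite{Krisztin} and Bernard and Crauste \cite{BC} proved that a scalar first-order linear equation with distributed delay is stable whenever it is stable for the discrete delay having the same mean. For the standard integrator this gives the bound $gk\tau<\pi/2$, which ignores the structure of the network. On the global side, integrators with a static input nonlinearity have been treated by absolute stability methods, see e.g.\ \cite{Guiver}. For the antithetic controller, solutions are known to be bounded \cite{WOS}, a Poincar\'e--Bendixson property holds for the two-stage cascade \cite{MWS}, and global stability holds for first-order systems \cite{Jongeneel}.

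We describe a stable linear positive system by three numbers. Its DC-gain and its mean delay can be read from one step response. Its \emph{depth} is the largest number of species on a simple path from the input to the output, and it may be much smaller than the dimension. The main result, Theorem~\ref{th:main}, states that an integrator in series with first-order lags stabilizes all the systems with gain $g$, mean delay at most $\tau$ and depth at most $\ell\ge2$ exactly when it stabilizes the cascade of $\ell$ identical stages with that gain and mean delay $\tau$. A robust stability problem over all dimensions, graphs and rates is thus decided by a single polynomial. The linearizations of the three controllers have the required form. One consequence is that the limit computed in \cite{Olsman} for one particular network is valid for every linear positive network with the same depth, gain and decay rate.

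The reduction comes from a family of inequalities for the frequency response, and these also give global results. For integrators followed by a nonnegative, nondecreasing and Lipschitz function, such as the logistic one, we obtain global stability up to the worst-case local limit. For the antithetic controller we obtain it at every gain below that limit, once the coupling parameter exceeds an explicit value.

Several tools are borrowed. The expansion of a resolvent over simple paths goes back to Mason \cite{Mason}, and we use it in the path-sum form of \cite{GTJ}. Bounding a product of cosines by concavity is the mechanism of the secant criterion \cite{Thron,Sontag}. The multiplier behind the global results is of off-axis circle type \cite{CN,ZF}. A related extremal property of the uniform cascade, for the variance at fixed dimension, is due to Aldous and Shepp \cite{AS}.\\

\noindent\textbf{Outline.} Section~\ref{sec:prelim} introduces the systems and the controllers. The frequency-domain inequalities are proved in Section~\ref{sec:freq}. They are applied to local stability in Section~\ref{sec:local} and to global stability in Section~\ref{sec:global}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:disc} a discussion.

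\section{Positive systems and positive integral controllers}\label{sec:prelim}

\subsection{Linear positive systems}

The system to be controlled is
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)\in\R^n_{\ge0},
\end{equation}
where $u$ and $y$ are scalar and $n$ is arbitrary. The following is assumed throughout.

\begin{assumption}\label{hyp:1}
The matrix $A$ is Metzler and Hurwitz stable, $B$ and $C$ are nonnegative, and the DC-gain $g:=-CA^{-1}B$ is positive.
\end{assumption}

We will use that $e^{At}\ge0$ for $t\ge0$ and that the spectral abscissa of a principal submatrix of $A$ is at most that of $A$ \cite{BP}. Let $H_n(s):=C(sI-A)^{-1}B/g$ be the normalized transfer function. It is the Laplace transform of a probability density, so $|H_n(j\omega)|<1$ for $\omega\ne0$. The \emph{mean delay} is $-H_n'(0)$, which is also the area between the normalized step response and its final value.

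\begin{define}
Draw an edge from species $i$ to species $i'\ne i$ when $A_{i'i}>0$. A \emph{route} is a directed path $(i_1,\dots,i_d)$, $d\ge1$, of distinct species with $B_{i_1}>0$ and $C_{i_d}>0$. The \emph{depth} of \eqref{eq:plant} is the largest number of species on a route. For an integer $\ell\ge2$ and $g,\tau>0$, we denote by $\cN$ the family of all systems satisfying Assumption~\ref{hyp:1} with depth at most $\ell$, DC-gain $g$ and mean delay at most $\tau$.
\end{define}

The \emph{uniform cascade with mean delay $t$} is the chain of $\ell$ first-order stages with common rate $\ell/t$ and DC-gain $g$. It has $H_n(s)=(1+ts/\ell)^{-\ell}$ and belongs to $\cN$ for $0<t\le\tau$. We set
\begin{equation}\label{eq:const}
\theta_0:=\frac{\pi}{2\ell},\qquad c_\ell:=\frac{\ell\tan\theta_0}{\cos^\ell\theta_0},\qquad \lambda_\ell:=\tan\theta_0+\frac{1}{\ell\sin\theta_0\cos\theta_0}.
\end{equation}
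Thus $c_2=4$, $c_3=8/3$, $c_\ell\to\pi/2$ as $\ell\to\infty$, and $\lambda_\ell\le\lambda_2=2$.

\subsection{The controllers and the control problem}

Let $\mu>0$ be the set-point and $k>0$ the gain. With the parametrization of \cite{Briat}, the antithetic integral controller with coupling parameter $\eta>0$ is
\begin{equation}\label{eq:aic}
\dot z_1=\mu-k\eta z_1z_2,\qquad \dot z_2=y-k\eta z_1z_2,\qquad u=kz_1,\qquad z(0)\in\R^2_{\ge0}.
\end{equation}
The unique equilibrium has $z_1^*=\mu/(gk)$ and $z_2^*=g/\eta$. The variables $p:=z_1/z_1^*$ and $q:=z_2/z_2^*$ obey
\begin{equation}\label{eq:pq}
\dot p=a(1-pq),\qquad \dot q=b(y/\mu-pq),\qquad\text{where}\quad a:=gk,\quad b:=\mu\eta/g.
\end{equation}
A regularized integral controller is given by
\begin{equation}\label{eq:reg}
\dot I=\mu-y,\qquad u=k\varphi(I),\qquad I(0)\in\R,
\end{equation}
where $\varphi:\R\to\R_{\ge0}$ is nondecreasing. We call $\mu$ \emph{feasible} if $gk\varphi(I^*)=\mu$ for some $I^*$ near which $\varphi$ is $C^1$, with $\varphi'(I^*)>0$. The equilibrium is then unique. The choices $\varphi(I)=e^{\alpha I}$, $\beta/(1+e^{-\alpha I})$ and $\max\{0,I\}$, with $\alpha,\beta>0$, give the exponential, logistic and ON-OFF controllers.

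Linearizing either loop yields a characteristic polynomial proportional to
\begin{equation}\label{eq:char}
\det(sI-A)\,\big(Q(s)+H_n(s)\big),
\end{equation}
with $Q(s)=s(s+a+b)/(ab)$ for \eqref{eq:aic} and $Q(s)=s/(gk\varphi'(I^*))$ for \eqref{eq:reg}. This suggests the following class.

\begin{define}
A \emph{lag controller} is a transfer function $1/(gQ(s))$ with
\[
Q(s)=\frac1K\prod_{i=1}^m(s+\sigma_i),\qquad m\ge1,\quad K>0,\quad \sigma_1\ge0,\quad \sigma_2,\dots,\sigma_m>0.
\]
It has \emph{integral action} if $\sigma_1=0$. It \emph{stabilizes} \eqref{eq:plant} if \eqref{eq:char} is a Hurwitz polynomial.
\end{define}

The case $\sigma_1>0$ covers leaky integration \cite{QD}. Indeed, if both species in \eqref{eq:aic} are diluted at rate $\gamma$, the linearization at a positive equilibrium has $\sigma_1=\gamma$, $\sigma_2=\gamma+k\eta(z_1^*+z_2^*)$ and $K=gk^2\eta z_1^*$.

\begin{problem}\label{pb}
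Given $\ell$, $g$ and $\tau$,
\begin{enumerate}
\item characterize the lag controllers that stabilize every system in $\cN$;
\item find conditions under which \eqref{eq:aic} and \eqref{eq:reg} globally stabilize every such system.
\end{enumerate}
\end{problem}

\section{The frequency response of linear positive systems}\label{sec:freq}

This section compares an arbitrary network with the uniform cascade. Section~\ref{sec:routes} splits the transfer function into simple factors, and Section~\ref{sec:ineq} derives the inequalities used in the rest of the paper.

\subsection{Decomposition along routes}\label{sec:routes}

The first result concerns a network that is actuated and measured at the same species.

\begin{lemma}\label{lem:one}
Let $M$ be Metzler and Hurwitz stable, $G(s):=[(sI-M)^{-1}]_{ii}$ and $\tau_G:=-G'(0)/G(0)$. For $\omega\ge0$, the angle $\theta:=|\arg G(j\omega)|$ satisfies
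\[
\theta<\pi/2,\qquad |G(j\omega)|/G(0)\le\cos\theta,\qquad \tan\theta\le\omega\tau_G.
\]
\end{lemma}
\begin{proof}
We have $G(0)=\int_0^\infty[e^{Mt}]_{ii}\,dt>0$. Let $M'$ be obtained by deleting row and column $i$ from $M$, and let $v$ and $w$ be the deleted row and column without their diagonal entry. The function $\chi(t):=ve^{M't}w$ is nonnegative and decays exponentially. We set $\chi=0$ if $M$ is scalar. The Schur formula gives $1/G(s)=s-M_{ii}-\int_0^\infty e^{-st}\chi(t)\,dt$, and hence
\begin{equation}\label{eq:schur}
\frac{G(0)}{G(s)}=1+G(0)\left(s+\int_0^\infty(1-e^{-st})\chi(t)\,dt\right).
\end{equation}
In particular $\tau_G=G(0)\big(1+\int_0^\infty t\chi(t)\,dt\big)$. At $s=j\omega$, the real part of \eqref{eq:schur} is at least 1 and its imaginary part is at most $\omega\tau_G$ in absolute value. The three claims follow.
\end{proof}

\begin{lemma}\label{lem:routes}
If \eqref{eq:plant} has depth at most $\ell$, then
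\begin{equation}\label{eq:routes}
H_n(s)=\sum_{P}w_PH_P(s),\qquad w_P>0,\qquad\sum_Pw_P=1,
\end{equation}
where $P$ ranges over the routes and $H_P$ is a product of at most $\ell$ factors $G(s)/G(0)$. Each $G$ is as in Lemma~\ref{lem:one}, for a principal submatrix $M$ of $A$.
\end{lemma}
\begin{proof}
Let $A^{\mathcal S}$ be obtained from $A$ by deleting the species in $\mathcal S$. The rows other than $i$ of the equation $(sI-A)x=e_i$ give, for $i'\ne i$,
\[
[(sI-A)^{-1}]_{i'i}=\sum_{l\ne i}[(sI-A^{\{i\}})^{-1}]_{i'l}\,A_{li}\,[(sI-A)^{-1}]_{ii}.
\]
By induction on the dimension,
\[
gH_n(s)=\sum_{P=(i_1,\dots,i_d)}C_{i_d}A_{i_di_{d-1}}\cdots A_{i_2i_1}B_{i_1}\prod_{l=1}^d\big[(sI-A^{\{i_1,\dots,i_{l-1}\}})^{-1}\big]_{i_li_l}.
\]
It remains to normalize each factor at $s=0$.
\end{proof}

Let $\tau_P$ be the sum of the numbers $\tau_G$ over the factors of $H_P$. Differentiating \eqref{eq:routes} at zero shows that the mean delay is $\sum_Pw_P\tau_P$. This allows us to replace a bound on the mean delay by a bound on the decay rate.

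\begin{proposition}\label{prop:decay}
If \eqref{eq:plant} has depth at most $\ell$ and all the eigenvalues of $A$ have real part at most $-\gamma<0$, then its mean delay is at most $\ell/\gamma$. Equality holds for the uniform cascade with rate $\gamma$.
\end{proposition}
\begin{proof}
For each factor, \eqref{eq:schur} is positive and concave on $(-\gamma,\infty)$. Its tangent $1+\tau_Gs$ at zero is therefore positive on that interval, so $\tau_G\le1/\gamma$.
\end{proof}

\subsection{Comparison with the uniform cascade}\label{sec:ineq}

For $\delta\in[-\pi/2,\pi/2]$ and $\xi=\tan\theta\ge0$, define
\[
F_\delta(\xi):=-\Im\big[e^{j\delta}(1+j\xi)^{-\ell}\big]=\cos^\ell\theta\,\sin(\ell\theta-\delta).
\]
Affine bounds with nonnegative coefficients pass from the cascade to every network.

\begin{theorem}\label{th:transfer}
Let $\delta\in[-\pi/2,\pi/2]$ and $\kappa_0,\kappa_1\ge0$ be such that $F_\delta(\xi)\le\kappa_0+\kappa_1\xi$ for all $\xi\ge0$. Then every system in $\cN$ satisfies
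\begin{equation}\label{eq:transfer}
-\Im\big[e^{j\delta}H_n(j\omega)\big]\le\kappa_0+\kappa_1\,\omega\tau/\ell\qquad\text{for all }\omega\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Fix $\omega$ and a route $P$. Let $\theta_1,\dots,\theta_\ell$ be the angles that Lemma~\ref{lem:one} associates with the factors of $H_P$, completed by zeros if there are fewer than $\ell$ factors. Let $\bar\theta$ be their average. Write $H_P(j\omega)=|H_P(j\omega)|e^{j\vartheta}$ with $|\vartheta|\le\pi$, and put $\theta:=|\vartheta|/\ell$. Then $\theta\le\bar\theta<\pi/2$. Since $\log\cos$ is concave and $\tan$ is convex on $[0,\pi/2)$,
\[
|H_P(j\omega)|\le\prod_{l=1}^\ell\cos\theta_l\le\cos^\ell\bar\theta\le\cos^\ell\theta,\qquad
\tan\theta\le\frac1\ell\sum_{l=1}^\ell\tan\theta_l\le\frac{\omega\tau_P}{\ell}.
\]
Using $\cos\delta\ge0$, we obtain
\[
-\Im\big[e^{j\delta}H_P(j\omega)\big]\le|H_P(j\omega)|\sin(\ell\theta-\delta)\le\max\{0,F_\delta(\tan\theta)\}\le\kappa_0+\kappa_1\,\omega\tau_P/\ell.
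\]
Averaging with the weights $w_P$ gives \eqref{eq:transfer}.
\end{proof}

We now look for affine bounds that touch $F_\delta$. For $\theta\in(0,\pi/(\ell+1)]$ and $\delta$ in the interval $\Delta(\theta):=[(\ell+1)\theta-\pi/2,\ \pi/2]$, the tangent to $F_\delta$ at $\tan\theta$ is $\kappa_0+\kappa_1\xi$ with
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa_0&=\cos^\ell\theta\,\big[\sin(\ell\theta-\delta)-\ell\sin\theta\cos((\ell+1)\theta-\delta)\big],\\
\kappa_1&=\ell\cos^{\ell+1}\theta\,\cos((\ell+1)\theta-\delta)\ge0.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $\theta\in(0,\pi/(\ell+1)]$.
\begin{enumerate}
\item If $\delta\in\Delta(\theta)$ and $\kappa_0\ge0$, then $F_\delta(\xi)\le\kappa_0+\kappa_1\xi$ for all $\xi\ge0$, and $0<\ell\theta-\delta<\pi/2$.
\item At the left endpoint of $\Delta(\theta)$, we have $\kappa_0=\cos^{\ell+1}\theta$ and $\kappa_1=0$.
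\item There is a $\delta\in\Delta(\theta)$ with $\delta\ge0$ and $\kappa_0\ge0$ such that $\kappa_0=0$ or $\delta=\pi/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Proof of statement (a).} At $\xi=\tan\vartheta$ we have
\[
F_\delta'=\ell\cos^{\ell+1}\vartheta\,\cos((\ell+1)\vartheta-\delta),\qquad
F_\delta''=-\ell(\ell+1)\cos^{\ell+2}\vartheta\,\sin((\ell+2)\vartheta-\delta).
\]
Let $\theta_M:=(\delta+\pi/2)/(\ell+1)$, so that $\theta\le\theta_M\le\pi/(\ell+1)$. The function $F_\delta$ increases up to $\xi_M:=\tan\theta_M$, where it equals $\cos^{\ell+1}\theta_M>0$. It then decreases as long as $\vartheta\le\theta_M+\pi/(\ell+1)$. Any larger $\vartheta<\pi/2$ exceeds $2\theta_M$, so that $F_\delta\le\cos^\ell(2\theta_M)\le\cos^{2\ell}\theta_M$ there. Hence $\xi_M$ is a global maximizer.

Let $\xi_0:=\tan(\max\{\delta,0\}/(\ell+2))$. Then $F_\delta$ is convex on $[0,\xi_0]$ and concave on $[\xi_0,\xi_M]$. On $[0,\xi_0)$ it is negative, whereas $F_\delta(\tan\theta)=\kappa_0+\kappa_1\tan\theta\ge0$. So $\tan\theta\in[\xi_0,\xi_M]$, and the tangent lies above $F_\delta$ on this interval. It does so beyond $\xi_M$ because $\kappa_1\ge0$. If $\xi_0>0$, it does so at both ends of $[0,\xi_0]$, and hence in between by convexity.

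Since $F_\delta$ has a positive maximum, $\kappa_0$ and $\kappa_1$ are not both zero, and $F_\delta(\tan\theta)>0$. As $|\ell\theta-\delta|<\pi/2$ on $\Delta(\theta)$, the last claim follows.

\noindent\textbf{Proof of statements (b) and (c).} Statement (b) follows by substitution. For (c), take the largest $\delta\in\Delta(\theta)$ with $\kappa_0\ge0$, which exists by (b). By continuity, $\kappa_0=0$ or $\delta=\pi/2$. If $0\notin\Delta(\theta)$, then $\delta>0$. If $0\in\Delta(\theta)$, then $F_0$ is concave on $[0,\tan\theta]$ and vanishes at zero. Its tangent thus has a nonnegative intercept, and again $\delta\ge0$.
\end{proof}

At $\theta=\theta_0$ we have $\Delta(\theta_0)=[\theta_0,\pi/2]$, and $\kappa_0$ vanishes when $\tan\delta=\lambda_\ell$. Applying Theorem~\ref{th:transfer} with $\delta=\theta_0$ and with $\delta=\arctan\lambda_\ell$, and dividing by $\cos\delta$, gives the following.

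\begin{corollary}
For a system in $\cN$, write $H_n(j\omega)=R(\omega)-jS(\omega)$ with $R$ and $S$ real. Then, for all $\omega\ge0$,
\begin{align}
S(\omega)-\tan\theta_0\,R(\omega)&\le\cos^\ell\theta_0,\label{eq:I1}\\
S(\omega)-\lambda_\ell\,R(\omega)&\le\omega\tau/c_\ell.\label{eq:I2}
\end{align}
\end{corollary}

\section{Robust local stability}\label{sec:local}

Section~\ref{sec:main} solves Problem~\ref{pb}(a). The solution is made explicit for the regularized controllers in Section~\ref{sec:locreg} and for the antithetic controller in Section~\ref{sec:locaic}.

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{th:main}
Let $\ell\ge2$ and $g,\tau>0$. For any lag controller, the following statements are equivalent:
\begin{enumerate}
\item It stabilizes every system in $\cN$.
\item It stabilizes the uniform cascade with mean delay $t$ for every $t\in(0,\tau]$.
\end{enumerate}
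If the controller has integral action, they are also equivalent to:
\begin{enumerate}[start=3]
\item It stabilizes the uniform cascade with mean delay $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b) and (b) implies (c).

\noindent\textbf{Stability of the cascades.} For $\omega>0$, let $\psi_i(\omega):=\arg(\sigma_i+j\omega)\in(0,\pi/2]$ and $\psi:=\sum_i\psi_i$. Then
\begin{equation}\label{eq:der}
\omega\frac{d}{d\omega}\log|Q(j\omega)|=\sum_i\sin^2\psi_i,\qquad \omega\frac{d\psi}{d\omega}=\sum_i\sin\psi_i\cos\psi_i.
\end{equation}
Let $(0,\omega_\pi)$, possibly unbounded, be the interval on which $\psi<\pi$. On it, define
\[
\theta(\omega):=\frac{\pi-\psi(\omega)}{\ell}\in(0,\pi/2),\qquad t(\omega):=\frac{\ell\tan\theta(\omega)}{\omega}.
\]
The function $\theta$ is nonincreasing, with limit at most $\theta_0<\pi/(\ell+1)$ at $\omega_\pi$. The function $t$ decreases strictly from $\infty$ to $0$.

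The modulus and the argument of $Q(s)(1+ts/\ell)^\ell$ both increase along the positive imaginary axis, and for $t=t(\omega)$ the argument equals $\pi$ at $s=j\omega$. By the Nyquist criterion, the cascade with mean delay $t(\omega)$ is therefore stabilized if and only if
\begin{equation}\label{eq:test}
|Q(j\omega)|>\cos^\ell\theta(\omega).
\end{equation}
Equality gives a root at $j\omega$, and the reverse strict inequality gives a root with positive real part.

\noindent\textbf{Proof that (c) implies (b).} With integral action, $\psi_1=\pi/2$ and $\sum_{i\ge2}\psi_i=\pi/2-\ell\theta$. Since $\pi/2-\theta<\cot\theta$, \eqref{eq:der} gives
\[
\omega\frac{d}{d\omega}\log\frac{|Q(j\omega)|}{\cos^\ell\theta}=\sum_i\sin^2\psi_i-\tan\theta\sum_i\sin\psi_i\cos\psi_i\ge1-(\pi/2-\ell\theta)\tan\theta>0.
\]
So \eqref{eq:test} persists when $\omega$ increases, that is, when $t$ decreases.

\noindent\textbf{Proof that (b) implies (a).} We first show that no system in $\cN$ satisfies
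\begin{equation}\label{eq:cross}
H_n(j\omega)=-Q(j\omega)
\end{equation}
at any $\omega\ge0$. This is clear at $\omega=0$. Let $\omega_c\in(0,\omega_\pi)$ be the smallest frequency at which both $t(\omega)\le\tau$ and $\theta(\omega)\le\pi/(\ell+1)$. By (b), \eqref{eq:test} holds on $[\omega_c,\omega_\pi)$.

\emph{Frequencies $\omega\ge\omega_c$.} If $\omega<\omega_\pi$, then \eqref{eq:cross} reads $H_n(j\omega)=|Q(j\omega)|e^{-j\ell\theta}$ with $\theta=\theta(\omega)$. Theorem~\ref{th:transfer} and Lemma~\ref{lem:tangent}(a),(b) then give $|Q(j\omega)|\cos\theta\le\cos^{\ell+1}\theta$, which contradicts \eqref{eq:test}. If $\omega\ge\omega_\pi$, passing to the limit in \eqref{eq:test} gives $|Q(j\omega)|\ge|Q(j\omega_\pi)|\ge1>|H_n(j\omega)|$.

\emph{Frequencies $0<\omega<\omega_c$.} Let $\delta,\kappa_0,\kappa_1$ be given by Lemma~\ref{lem:tangent}(c) at $\theta_c:=\theta(\omega_c)$, and set
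\[
\Phi(\omega):=\Im\big[e^{j\delta}Q(j\omega)\big]=|Q(j\omega)|\sin(\psi(\omega)+\delta).
\]
In view of Theorem~\ref{th:transfer}, \eqref{eq:cross} is excluded once we prove that
\begin{equation}\label{eq:goal}
\Phi(\omega)>\kappa_0+\kappa_1\,\omega\tau/\ell\qquad\text{on }(0,\omega_c].
\end{equation}
By Lemma~\ref{lem:tangent}(a), $\psi(\omega_c)+\delta=\pi-(\ell\theta_c-\delta)<\pi$, so $0<\psi\le\psi+\delta<\pi$ on $(0,\omega_c]$. By the choice of $\omega_c$, either $t(\omega_c)=\tau$, or $\theta_c=\pi/(\ell+1)$ and then $\kappa_1=0$. In both cases \eqref{eq:test} yields
\[
\Phi(\omega_c)>\cos^\ell\theta_c\sin(\ell\theta_c-\delta)=\kappa_0+\kappa_1\tan\theta_c=\kappa_0+\kappa_1\,\omega_c\tau/\ell.
\]
To extend this to smaller frequencies, we use \eqref{eq:der} to write
\begin{equation}\label{eq:elast}
\frac{\omega\Phi'}{\Phi}=\sum_i\sin^2\psi_i+\cot(\psi+\delta)\sum_i\sin\psi_i\cos\psi_i=\frac{\sum_i\sin\psi_i\cos(\psi+\delta-\psi_i)}{\sin(\psi+\delta)}.
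\end{equation}
If $\delta=\pi/2$, every term in the last numerator is nonpositive. Then $\Phi$ is nonincreasing and \eqref{eq:goal} follows.

Otherwise $\kappa_0=0$, and it suffices to show that $\Phi(\omega)/\omega$ is nonincreasing. As $\cot(\psi+\delta)\le\cot\psi$, the quantity \eqref{eq:elast} is at most $\sum_if(\psi_i)/\sin\psi$, where $f(v):=\sin v\cos(\psi-v)$. For $v,v'\ge0$ with $v+v'\le\psi$,
\[
f(v+v')-f(v)-f(v')=2\sin v\,\sin v'\,\sin(\psi-v-v')\ge0.
\]
Hence $\sum_if(\psi_i)\le f(\psi)=\sin\psi$, so $\omega\Phi'/\Phi\le1$. This proves \eqref{eq:goal}.

Finally, connect any system in $\cN$ in parallel with the uniform cascade with mean delay $\tau$, and weight their outputs by $w$ and $1-w$. For every $w\in[0,1]$ the result belongs to $\cN$. Its polynomial \eqref{eq:char} has fixed degree, is continuous in $w$, and has no root on the imaginary axis by the above. It is Hurwitz at $w=0$, and hence at $w=1$.
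\end{proof}

\begin{remark}
Theorem~\ref{th:main} also applies to the local stability of a nonlinear system whose linearization satisfies Assumption~\ref{hyp:1}, with $\ell$, $g$ and $\tau$ taken from that linearization.
\end{remark}

\subsection{Exponential and logistic integral control}\label{sec:locreg}

For a pure integrator, the uniform cascade also has the largest sensitivity peak.

\begin{theorem}\label{th:int}
The controller with $Q(s)=s/K$ stabilizes every system in $\cN$ if and only if $K\tau<c_\ell$. In that case, the sensitivity peak
\[
\sup_{\omega>0}\big|1+KH_n(j\omega)/(j\omega)\big|^{-1}
\]
is maximized over $\cN$ by the uniform cascade with mean delay $\tau$.
\end{theorem}
\begin{proof}
Here $\theta(\omega)\equiv\theta_0$, and \eqref{eq:test} at $t(\omega)=\tau$ reads $K\tau<c_\ell$. Theorem~\ref{th:main} gives the first claim.

For $\theta\in(0,\theta_0]$, formula \eqref{eq:kappa} gives $\kappa_0<0$ at $\delta=\pi/2$. The angle $\delta(\theta)\in[0,\pi/2)$ of Lemma~\ref{lem:tangent}(c) therefore has $\kappa_0=0$, that is,
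\[
\tan\delta(\theta)=\frac{\sin\ell\theta-\ell\sin\theta\cos((\ell+1)\theta)}{\cos\ell\theta+\ell\sin\theta\sin((\ell+1)\theta)}.
\]
Let $L(s):=K/(s(1+\tau s/\ell)^\ell)$, $\omega_\theta:=\ell\tan\theta/\tau$ and $Z(\theta):=e^{j\delta(\theta)}(1+L(j\omega_\theta))$. Dividing \eqref{eq:transfer} by $\omega$ shows that every system in $\cN$ satisfies
\begin{equation}\label{eq:sens}
\Re\Big[e^{j\delta(\theta)}\Big(1+\frac{KH_n(j\omega)}{j\omega}\Big)\Big]\ge\cos\delta(\theta)-\frac{K\kappa_1\tau}{\ell}=\Re Z(\theta)\qquad\text{for all }\omega>0.
\end{equation}
As $\theta\to0$ we have $\delta(\theta)\to0$ and $\Im Z(\theta)\to-\infty$. On the other hand, $Z(\theta_0)=(1-K\tau/c_\ell)e^{j\delta(\theta_0)}$ lies in the open first quadrant. So $Z(\theta)$ is real for some $\theta$. Applying \eqref{eq:sens} with $\theta_0$ to the cascade at $\omega_\theta$ gives $Z(\theta)\cos(\delta(\theta_0)-\delta(\theta))>0$, and thus $Z(\theta)>0$. For this $\theta$, \eqref{eq:sens} yields $|1+KH_n(j\omega)/(j\omega)|\ge|1+L(j\omega_\theta)|$ for all $\omega>0$, which is the second claim.
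\end{proof}

The exponential controller has $K=\alpha\mu$, so its exact robust condition is $\alpha\mu\tau<c_\ell$. For the logistic controller, the feasible set-points are $0<\mu<gk\beta$, and the largest value of $K$ is $gk\alpha\beta/4$, reached at $\mu=gk\beta/2$. Its exact condition over all feasible set-points is $gk\alpha\beta\tau<4c_\ell$.

\subsection{Antithetic integral control}\label{sec:locaic}

We call the controller \eqref{eq:aic} \emph{robust} if the equilibrium of \eqref{eq:plant}, \eqref{eq:aic} is locally exponentially stable for every system in $\cN$.

\begin{theorem}\label{th:aic}
Let $a=gk$ and $b=\mu\eta/g$.
\begin{enumerate}
\item The controller is robust if and only if
\begin{equation}\label{eq:exact}
\frac{ab\tau}{a+b}<\frac{\ell\tan\theta}{\cos^\ell\theta\,\sin\ell\theta},
\end{equation}
where $\theta\in(0,\theta_0)$ is the solution of $\ell\tan\theta\tan\ell\theta=(a+b)\tau$.
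\item Given $k$, it is robust for all $\eta,\mu>0$ if and only if $gk\tau\le c_\ell$.
\item Given $\eta$ and $\mu$, it is robust for all $k>0$ if and only if $\mu\eta\tau/g\le c_\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of statement (a).} For $Q(s)=s(s+a+b)/(ab)$, we have $\omega=(a+b)\cot\ell\theta(\omega)$ and $|Q(j\omega)|=\omega(a+b)/(ab\sin\ell\theta(\omega))$. Thus \eqref{eq:exact} is \eqref{eq:test} at $t(\omega)=\tau$, and Theorem~\ref{th:main} applies.

\noindent\textbf{Proof of statements (b) and (c).} Since $Q$ is symmetric in $a$ and $b$, it suffices to prove (b). As $b\to\infty$, the two sides of \eqref{eq:exact} tend to $a\tau$ and $c_\ell$. This proves necessity.

For sufficiency, note first that $\lambda_\ell\cos^\ell\theta_0\le1$. Equality holds for $\ell=2$. For $\ell\ge3$, put $v:=\sin\theta_0\le1/2$. Then $\ell v\ge3/2$ and
\[
\lambda_\ell\cos^\ell\theta_0\le(1-v^2)(v+2/3)\le2/3+v-2v^2/3\le1.
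\]
Suppose that \eqref{eq:cross} holds for a system in $\cN$ at some $\omega>0$. With $X:=\omega/a$ and $Y:=\omega/b$, this means $R=XY$ and $S=X+Y$. In particular $X<1$. Since $\tan\theta_0\le1$, \eqref{eq:I1} gives $X<\cos^\ell\theta_0$, so $\lambda_\ell X<1$. Then \eqref{eq:I2} gives
\[
\omega/a<X+Y(1-\lambda_\ell X)\le\omega\tau/c_\ell,
\]
that is, $a\tau>c_\ell$. Hence, if $a\tau\le c_\ell$, the two sides of \eqref{eq:test} are never equal on the half-line where $t(\omega)\le\tau$. As \eqref{eq:test} holds for large $\omega$, it holds on the whole half-line, and Theorem~\ref{th:main} concludes the proof.
\end{proof}

By Proposition~\ref{prop:decay}, the systems with gain $g$, depth at most $\ell$ and decay rate at least $\gamma$ are all stabilized, for all $\eta$ and $\mu$, exactly when $gk\le\gamma\tan\theta_0\sec^\ell\theta_0$. This is the limit found in \cite{Olsman} for the uniform cascade under strong binding.

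Statement (b) shows that strong binding determines the admissible gains for the family as a whole. The corresponding assertion for an individual system and its dual are stated in \cite[Section~3.4]{Briat}. They have not been used above, and they do not hold in general.

\begin{example}
Let $A=\left[\begin{smallmatrix}-1&0\\1&-1\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}1\\0\end{smallmatrix}\right]$ and $C=[\,1/2\ \ 1/2\,]$, so that $g=1$ and $H_n(s)=(1+s/2)/(s+1)^2$. The standard integrator with gain $k$, which is the strong binding limit, gives the polynomial $s^3+2s^2+(1+k/2)s+k$. It is Hurwitz for every $k>0$. The antithetic controller with $\mu=1$ and $k=\eta=50$ gives
\[
s^4+102s^3+201s^2+1350s+2500.
\]
Its third Hurwitz determinant is $102\cdot201\cdot1350-1350^2-102^2\cdot2500=-154800$, so the equilibrium is unstable.
\end{example}

\section{Robust global stability}\label{sec:global}

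We now address Problem~\ref{pb}(b). The coefficient $\lambda_\ell$ in \eqref{eq:I2} does not depend on the frequency, so this inequality can be integrated against the spectrum of any sustained motion. Section~\ref{sec:avg} sets this up, and the next two sections treat the controllers \eqref{eq:reg} and \eqref{eq:aic}.

\subsection{Averaging on limit sets}\label{sec:avg}

Consider a bounded solution of either closed loop and its $\omega$-limit set $\Omega$. By the Krylov--Bogolyubov theorem, the flow on the compact set $\Omega$ has an invariant probability measure $\nu$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and the norm of $L^2(\nu)$. Time derivatives of $C^1$ functions of the state have zero $\nu$-average.

Composition with the flow is a strongly continuous unitary group $U_t$ on $L^2(\nu)$. By Stone's theorem its generator $D$, the time derivative, is skew-adjoint, so functions of $D$ are defined by the spectral theorem. Let $r:=gu/\mu-1$. Orbits in $\Omega$ are bounded in both time directions, so $x=\int_0^\infty e^{At}B\,U_{-t}u\,dt$ on $\Omega$. Hence
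\begin{equation}\label{eq:filter}
y/\mu-1=H_n(D)r.
\end{equation}
Let $\rho$ be the spectral measure of $r$, folded onto $[0,\infty)$. Then
\begin{equation}\label{eq:parseval}
\langle r,M(D)r\rangle=\int\Re M(j\omega)\,d\rho(\omega)
\end{equation}
whenever $M(-j\omega)=\overline{M(j\omega)}$ and $r$ is in the domain of $M(D)$. For real functions on $\Omega$ that are bounded and uniformly Lipschitz along orbits, the identity $\int_0^\infty2(1-\cos\omega t)t^{-2}\,dt=\pi|\omega|$ gives
\begin{equation}\label{eq:half}
\langle f_1,|D|f_2\rangle=\frac1\pi\int_0^\infty\langle U_tf_1-f_1,\,U_tf_2-f_2\rangle\,\frac{dt}{t^2}.
\end{equation}
Note that $|D|f$ is obtained from $Df$ by applying the multiplier $-j\operatorname{sgn}\omega$.

\begin{lemma}\label{lem:avg}
If the equilibrium is locally asymptotically stable and $\rho$ is concentrated at zero, then the solution converges to the equilibrium.
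\end{lemma}
\begin{proof}
We have $U_tr=r$ in $L^2(\nu)$ for all $t$. By continuity, $u$ is constant along every orbit in the support of $\nu$, and so are $x$ and $y$. The bounded quantity $I$, respectively $z_1-z_2$, has derivative $\mu-y$, so $y=\mu$ and the orbit is the equilibrium. Thus $\Omega$ contains the equilibrium, and the solution enters its region of attraction.
\end{proof}

\subsection{Logistic and ON-OFF integral control}

\begin{theorem}\label{th:globreg}
Let $\varphi:\R\to\R_{\ge0}$ be nondecreasing and Lipschitz with constant $L_\varphi$, let $\mu$ be feasible, and assume that $gkL_\varphi\tau<c_\ell$. Then, for every system in $\cN$, the equilibrium of \eqref{eq:plant}, \eqref{eq:reg} is locally exponentially stable and attracts all of $\R^n_{\ge0}\times\R$.
\end{theorem}
\begin{proof}
Local stability follows from Theorem~\ref{th:int}. To prove boundedness, choose $I_-<I^*<I_+$, so that $gk\varphi(I_-)<\mu<gk\varphi(I_+)$. Choose $T$ with $k\varphi(I_+)\int_0^TCe^{At}B\,dt>\mu$. Suppose that $t\ge T$ and $I(t)\ge I_++\mu T$. Since $\dot I\le\mu$, we have $I\ge I_+$ on $[t-T,t]$. Hence $y(t)>\mu$ and $\dot I(t)<0$. So $I$ is bounded above, $x$ is bounded, and $|\dot I|\le N$ for some $N$.

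Next choose $T'$ such that $Ce^{AT'}x(t)<\mu-gk\varphi(I_-)$ for all $t\ge0$. If $t\ge T'$ and $I(t)\le I_--NT'$, then $I\le I_-$ on $[t-T',t]$. Hence $y(t)<\mu$ and $\dot I(t)>0$. So $I$ is bounded below.

On $\Omega$ we have $DI=-\mu H_n(D)r$ by \eqref{eq:filter}, and \eqref{eq:parseval} gives
\[
\langle r,DI\rangle=-\mu\int R\,d\rho,\qquad\langle r,|D|I\rangle=\mu\int S\,d\rho.
\]
The first quantity is zero because $r\dot I$ is the time derivative of a function of $I$. Moreover, $r$ is a nondecreasing function of $I$ with Lipschitz constant $gkL_\varphi/\mu$. By \eqref{eq:half} and \eqref{eq:I2},
\[
\int\omega\,d\rho=\langle r,|D|r\rangle\le\frac{gkL_\varphi}{\mu}\langle r,|D|I\rangle=gkL_\varphi\int(S-\lambda_\ell R)\,d\rho\le\frac{gkL_\varphi\tau}{c_\ell}\int\omega\,d\rho.
\]
The integral $\int\omega\,d\rho$ is finite, so it vanishes, and Lemma~\ref{lem:avg} applies.
\end{proof}

Combining this with Theorem~\ref{th:int} and $L_\varphi=\alpha\beta/4$ gives an exact global result.

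\begin{corollary}\label{cor:log}
For the logistic integral controller, the following statements are equivalent:
\begin{enumerate}
\item $gk\alpha\beta\tau<4c_\ell$.
\item For every system in $\cN$ and every $\mu\in(0,gk\beta)$, the equilibrium is locally exponentially stable.
\item For every such system and set-point, it is locally exponentially stable and attracts every solution with $x(0)\ge0$ and $0<u(0)<k\beta$.
\end{enumerate}
\end{corollary}

The same argument gives the exact condition $gk\tau<c_\ell$ for the ON-OFF controller, at any set-point $\mu>0$ and for any $I(0)\in\R$.

\subsection{Antithetic integral control}

The antithetic controller is not an integrator followed by a static nonlinearity. The additional terms are controlled below by using the nonnegativity of $z_2$.

\begin{theorem}\label{th:globaic}
Assume that
\begin{equation}\label{eq:globaic}
\varepsilon:=1-\frac{gk\tau}{c_\ell}>0\qquad\text{and}\qquad\frac{\mu\eta}{g^2k}>\frac{1+\lambda_\ell^2}{2\varepsilon^2}.
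\end{equation}
Then, for every system in $\cN$, the equilibrium of \eqref{eq:plant}, \eqref{eq:aic} is locally exponentially stable and attracts all of $\R_{\ge0}^{n+2}$. If instead $gk\tau>c_\ell$, the equilibrium is unstable for the uniform cascade with mean delay $\tau$ and all large $\eta$.
\end{theorem}
\begin{proof}
Local stability and the last claim follow from Theorem~\ref{th:aic} and its proof. Rescale time so that $a=1$ in \eqref{eq:pq}. In the new unit of time, $b=\mu\eta/(g^2k)$ and \eqref{eq:I2} becomes
\begin{equation}\label{eq:slack}
\omega-S(\omega)+\lambda_\ell R(\omega)\ge\varepsilon\omega.
\end{equation}

Boundedness is proved in \cite{WOS}, and we include a short argument. The function $W:=p-q/b$ satisfies
\[
\dot W=1-y/\mu,\qquad p\ge W,\qquad\dot p=1-bp(p-W).
\]
Since $\dot W\le1$, a large value of $W(t)$ forces $p\ge2$ on a long preceding interval, and then $\dot W(t)<0$. As in Theorem~\ref{th:globreg}, $W$ is bounded above. It follows that $p$, $x$ and $\dot W$ are bounded. A very negative value of $W(t)$ then forces $W\le-4/b$, and so $\dot p\le1-4p$, on a long preceding interval. On that interval $p$ falls below $1/2$ after a bounded time, so $\dot W(t)>0$. Hence $W$ and $q$ are bounded. If $q\le\bar q$, then $\dot p\ge1-\bar qp$, and so $p\ge1/\bar q$ on $\Omega$.

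On $\Omega$ we have $r=p-1$. With $\zeta:=\dot p/p$, equations \eqref{eq:pq} and \eqref{eq:filter} give two descriptions of $q$:
\begin{equation}\label{eq:two}
Dq=b\big(D+H_n(D)\big)r,\qquad q=1/p-\zeta.
\end{equation}
We use each of them to estimate
\[
J:=\langle r,|D|q\rangle+\lambda_\ell\langle r,Dq\rangle+\varepsilon\langle Dr,Dq\rangle.
\]
The first description, together with \eqref{eq:slack} and $S\le1$, gives
\begin{equation}\label{eq:low}
J=b\int\big[\omega-S+\lambda_\ell R+\varepsilon(\omega^2-\omega S)\big]\,d\rho\ge b\varepsilon\int\omega^2\,d\rho=b\varepsilon\|Dr\|^2.
\end{equation}

We turn to the second description. Since $1/p$ is a decreasing function of $r$, \eqref{eq:half} gives $\langle r,|D|q\rangle\le-\langle|D|r,\zeta\rangle$. Since $\dot p/p$ has zero average, $\langle r,Dq\rangle=-\langle Dr,q\rangle=\langle Dr,\zeta\rangle$. Differentiating $q=(1-\dot p)/p$ gives
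\[
\dot p\,\dot q=-\zeta^2\Big(1-\frac{\dot p}{2}\Big)-\frac{d}{dt}\Big(\frac{\dot p^2}{2p}\Big).
\]
As $\dot p=1-pq\le1$, averaging yields $\langle Dr,Dq\rangle\le-\|\zeta\|^2/2$. Therefore
\[
J\le\big\langle(\lambda_\ell D-|D|)r,\zeta\big\rangle-\frac\varepsilon2\|\zeta\|^2\le\frac{\|(\lambda_\ell D-|D|)r\|^2}{2\varepsilon}=\frac{1+\lambda_\ell^2}{2\varepsilon}\|Dr\|^2.
\]
By \eqref{eq:globaic}, this is compatible with \eqref{eq:low} only if $Dr=0$. Lemma~\ref{lem:avg} concludes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\noindent\textbf{Gene expression with reversible binding.} Start from the model $\dot x_1=u-\gamma_1x_1$, $\dot x_2=k_2x_1-\gamma_2x_2$, $y=x_2$. Let the mRNA $x_1$ and the protein $x_2$ each exchange, by first-order reactions, with any number of bound forms that are inactive and not degraded. For species $i$, let $K_i$ be the sum over its bound forms of the binding rate divided by the unbinding rate. No route passes through a bound form, so the depth is 2 in any dimension. By \eqref{eq:schur},
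\[
g=\frac{k_2}{\gamma_1\gamma_2},\qquad\tau=\frac{1+K_1}{\gamma_1}+\frac{1+K_2}{\gamma_2}.
\]
Whatever the binding kinetics, the antithetic loop is locally exponentially stable for all $\eta,\mu>0$ when $gk\tau\le4$. It is globally stable when $gk\tau<4$ and $\mu\eta>\frac52g^2k(1-gk\tau/4)^{-2}$. The logistic loop is globally stable at all feasible set-points when $gk\alpha\beta\tau<16$.

Without binding and with unit rates, we recover the limit $k=2$ of \cite{Briat}. The values $k=1/3$, $k\eta=10$ and $\mu=1$ simulated there satisfy \eqref{eq:globaic}, so that loop is globally stable.\\

\noindent\textbf{An externally positive system.} The transfer function $2/(s^3+3s^2+4s+2)$ has the nonnegative impulse response $2e^{-t}(1-\cos t)$, DC-gain 1 and mean delay 2. The integrator with gain $K$ gives the polynomial $s^4+3s^3+4s^2+2s+2K$, which is Hurwitz exactly when $0<K<10/9$. The limit on $K\tau$ is thus $20/9$, which is smaller than $c_3=8/3$. The guarantee that holds for all stable internally positive systems of order three therefore fails for externally positive systems of that order.

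\section{Discussion}\label{sec:disc}

For stable linear internally positive systems, gain, mean delay and depth are enough to tune an integral lag controller, and the uniform cascade decides exactly which tunings are safe. Additional branches, bound forms and recycling loops cannot destabilize such a tuning as long as the gain is unchanged and the bounds on the other two numbers are respected. The last example shows that this relies on the Metzler structure and not only on a nonnegative impulse response.

The question of global stability raised in \cite{Briat} has been answered here in its worst-case form for the logistic controller, and for the antithetic controller above an explicit coupling threshold. Two cases are not covered. Theorem~\ref{th:globaic} says nothing about smaller coupling parameters, and its threshold diverges as $gk\tau$ approaches $c_\ell$. Theorem~\ref{th:globreg} excludes the exponential controller, whose regularizing function is not globally Lipschitz, so our result for that controller is local. Controllers with proportional or derivative action also fall outside Theorem~\ref{th:main}, and it would be interesting to identify their worst-case networks.

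\begin{thebibliography}{99}\small

\bibitem{AS} D.~Aldous and L.~Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3, 1987.

\bibitem{BP} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{BC} S.~Bernard and F.~Crauste. Optimal linear stability condition for scalar differential equations with distributed delay. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 20, 2015. arXiv:1405.7333.

\bibitem{Briat} C.~Briat. A biology-inspired approach to the positive integral control of positive systems -- the antithetic, exponential, and logistic integral controllers. arXiv:1912.10468, 2019.

\bibitem{BGK} C.~Briat, A.~Gupta, and M.~Khammash. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. \emph{Cell Systems}, 2:15--26, 2016.

\bibitem{CN} Y.-S. Cho and K.~S. Narendra. An off-axis circle criterion for the stability of feedback systems with a monotonic nonlinearity. \emph{IEEE Trans. Automat. Control}, 13, 1968.

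\bibitem{GTJ} P.-L. Giscard, S.~J. Thwaite, and D.~Jaksch. Evaluating matrix functions by resummations on graphs: the method of path-sums. \emph{SIAM J. Matrix Anal. Appl.}, 34, 2013.

\bibitem{Guiver} C.~Guiver, H.~Logemann, R.~Rebarber, A.~Bill, B.~Tenhumberg, D.~Hodgson, and S.~Townley. Integral control for population management. \emph{J. Math. Biol.}, 70, 2015.

\bibitem{Jongeneel} W.~Jongeneel. First-order plants are globally asymptotically stable under antithetic feedback. arXiv:2610.06608, 2026.

\bibitem{Krisztin} T.~Krisztin. Stability for functional differential equations and some variational problems. \emph{Tohoku Math. J.}, 42, 1990.

\bibitem{MWS} M.~Margaliot, C.~Wu, and E.~D. Sontag. Compact attractors of an antithetic integral feedback system have a simple structure. In \emph{Proc. IEEE Conf. Decision and Control}, pages 2880--2885, 2025.

\bibitem{Mason} S.~J. Mason. Feedback theory: further properties of signal flow graphs. \emph{Proc. IRE}, 44, 1956.

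\bibitem{Olsman} N.~Olsman, A.-A. Baetica, F.~Xiao, Y.~P. Leong, R.~M. Murray, and J.~C. Doyle. Hard limits and performance tradeoffs in a class of antithetic integral feedback networks. \emph{Cell Systems}, 9:49--63, 2019.

\bibitem{QD} Y.~Qian and D.~Del Vecchio. Realizing `integral control' in living cells: how to overcome leaky integration due to dilution? \emph{J. R. Soc. Interface}, 15, 2018.

\bibitem{Sontag} E.~D. Sontag. Passivity gains and the ``secant condition'' for stability. \emph{Systems Control Lett.}, 55, 2006.

\bibitem{Thron} C.~D. Thron. The secant condition for instability in biochemical feedback control, I and II. \emph{Bull. Math. Biol.}, 53, 1991.

\bibitem{WOS} M.~K. Wafi, A.~C.~B. de Oliveira, and E.~D. Sontag. Boundedness of solutions in feedback systems with antithetic controllers. arXiv:2604.27290, 2026.

\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6, 1968.

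\end{thebibliography}

\end{document}
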